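# Complete asymptotic expansions for the maximum of non-smooth Gaussian fields with a unique point of maximal variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that a centred non-differentiable Gaussian field on a box exceeds a high level $u$, when the variance is maximal at a single point. The classical theory gives the first term of its asymptotics. We assume that, near this point, the standard deviation and the correlation have expansions in homogeneous functions, with leading orders $|t|^\beta$ and $|s-t|^\alpha$, $0<\alpha<2$. We prove that the probability then has an asymptotic expansion to all orders, for every $\beta>0$. The series runs over explicit powers of $u$, and a factor $\log u$ can occur only at resonant exponents for $\beta>\alpha$. The one-point approximation has an exponentially small relative error if and only if $\beta\le\alpha/2$. For $\alpha/2<\beta<\alpha$ we find the exact order and constant of this error. For processes with smooth coefficients and $\beta\in\{1,2\}$, $\beta>\alpha$, we obtain an explicit formula of Rice type. As applications, we treat the maximum and the ruin probability of fractional Brownian motion, and accompanying laws for maxima of independent copies.

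**Contents.** 1. Introduction. 2. Set-up. 3. Main results. 4. Sharp maximum of the variance. 5. Flat maximum of the variance. 6. Explicit formulas. 7. Discussion. A. Some proofs.

## 1. Introduction

Consider a continuous centred Gaussian field $X$ on a box $T\subset\mathbb R^d$, with standard deviation $\sigma(t)$ and correlation function $r(s,t)$. Let $\sigma$ attain its maximum $1$ only at the origin, and put
$$P(u)=\mathbb P\Big\{\max_{t\in T}X(t)>u\Big\}.$$
Denote by $\varphi$ and $\Psi$ the standard normal density and tail. Suppose that $1-\sigma(t)$ is asymptotically proportional to $|t|^\beta$, and $1-r(s,t)$ to $|s-t|^\alpha$. By the theorem of Piterbarg and Prisyazhnyuk (1978), the ratio $P(u)/\Psi(u)$ tends to $1$ if $\beta<\alpha$, tends to a larger constant if $\beta=\alpha$, and grows like a power of $u$ if $\beta>\alpha$. Piterbarg (1996) gives the version for fields. The proof rests on the double sum method of Pickands (1969), which says nothing about the remainder.

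The remainder matters in statistics. Konakov and Panov (2014) reduce the maximal deviation of a projection estimate of a Lévy density to the largest of $m$ independent Gaussian maxima. The accuracy of their limit laws is governed by the relative error in the asymptotics of $P(u)$. They find this error for the trigonometric and Haar bases. For Legendre polynomials, where the variance is not constant, they obtain the first term only, and they point to the lack of a general tool. Konakov, Panov and Piterbarg (2020) later treated twice differentiable processes by the Rice method. They observe that, for non-stationary processes, the methods of Pickands and Berman give no access to the second and further terms.

For non-differentiable processes, the first term is known in great generality; see Talagrand (1988), Hüsler and Piterbarg (1999), Dębicki, Hashorva and Liu (2016), and Bai, Dębicki, Hashorva and Ji (2017). Further terms are available for smooth fields (Adler and Taylor, 2007; Azaïs and Wschebor, 2009) and for Brownian boundary crossing (Jennen, 1985). Delorme and Wiese (2016) study fractional Brownian motion by a formal expansion in the Hurst index. We know of no rigorous second term in the tail of its maximum for a general Hurst index.

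Our main result is a complete asymptotic expansion of $P(u)$ for all $0<\alpha<2$, $\beta>0$ and $d\ge1$, provided that $\sigma$ and $r$ have the local expansions (A1) and (A2) below. We also compute the first corrections when $\alpha/2<\beta<\alpha$, and for processes with smooth coefficients when $\beta\in\{1,2\}$, $\beta>\alpha$.

The main difficulty is the following. After rescaling, the field is a small perturbation of a fractional Brownian field. However, the two laws are in general mutually singular, and the maximum is not a smooth functional, so neither can be expanded directly. We show that the maximum can be located with precision $e^{-cn}$ by inspecting only $n^C$ adaptively chosen values. On so few values, the perturbation has a bounded holomorphic likelihood ratio. The search is modelled on the algorithms of Calvin, Hefter and Herzwurm (2017) and Grill, Valko and Munos (2018) for Brownian motion. Their analysis uses properties special to that process, and we replace it by an anti-concentration argument.

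Section 2 introduces the assumptions, and Section 3 states the results. Sections 4 and 5 prove the expansion for $\beta\le\alpha$ and $\beta>\alpha$ respectively. Section 6 derives the explicit formulas, and Section 7 discusses the scope of the results. The key local proposition is proved in the Appendix.

## 2. Set-up

**Assumptions.** The box $T$ is compact, has sides parallel to the axes, has non-empty interior and contains $0$. The cone $K$ generated by $T$ is a product of lines and half-lines. We assume $\sigma(t)<\sigma(0)=1$ for $t\ne0$. A *homogeneous function* is a positively homogeneous function that is $C^\infty$ on $\mathbb R^d\setminus\{0\}$.

**(A1)** As $t\to0$,
$$g(t):=\frac1{\sigma(t)}-1\simeq\sum_{k\ge0}g_k(t),$$
where $g_k$ is homogeneous of degree $\beta_k$, $0<\beta=\beta_0<\beta_1<\dots$, and $g_0>0$ on $K\setminus\{0\}$.

**(A2)** For some $a>0$ and $0<\alpha<2$, as $s,t\to0$,
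$$1-r(s,t)\simeq a|s-t|^\alpha+\sum_{j\ge1}v_j(s,t),\qquad v_j(s,t)=\pi_j(s+t)\,w_j(s-t).$$
Here $\pi_j$ is a homogeneous polynomial of degree $q_j$, the function $w_j$ is even and homogeneous of degree $p_j\ge\alpha$, and $\alpha_j:=p_j+q_j>\alpha$.

Each sum is finite or has degrees tending to infinity. The sign $\simeq$ means that, for every $N$, all sufficiently long partial sums leave a remainder $O(|t|^N)$ in (A1) and $O(|s-t|^\alpha(|s|+|t|)^N)$ in (A2). For series in $u$, it means a remainder $O(u^{-N})$.

**Example.** Let $d=1$. We say that $X$ has *smooth coefficients* if, near $0$, the function $1-\sigma$ is $C^\infty$ with a zero of finite order $\beta$, and
$$1-r(s,t)=A(s,t)|s-t|^\alpha+A_1(s,t)(s-t)^2,\tag{1}$$
where $A,A_1$ are symmetric and $C^\infty$, $0<\alpha<2$ and $a=A(0,0)>0$. Taylor's formula then gives (A1) and (A2) with polynomial $g_k$.

**Exponents.** For $\beta>\alpha/2$, put
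$$\beta_*=\min(\alpha,\beta),\qquad \nu=\frac2{2\beta_*-\alpha},\qquad\kappa=\nu(\alpha-\beta_*).$$
Let $\Gamma$ be the set of finite sums, including $0$, of the numbers
$$2,\qquad\kappa,\qquad\nu(\beta_k-\beta_*),\qquad\nu(\alpha_j-\alpha).$$
For $\beta>\alpha$, put $\omega=2/\alpha-2/\beta$, and let $\Gamma'$ be the set of finite sums of
$$2,\qquad\omega,\qquad\frac{2(\beta_k-\beta)}\beta,\qquad\lambda_j:=\frac{2(p_j-\alpha)}\alpha+\frac{2q_j}\beta .$$
Both sets have finitely many points in each bounded interval.

**Constants.** Let $B$ be the centred Gaussian field with $B(0)=0$ and $\mathbb E(B(s)-B(t))^2=|s-t|^\alpha$. Put
$$\mathcal H(S)=\mathbb E\max_{t\in S}e^{\sqrt2B(t)-|t|^\alpha}.$$
For every box $Q$ we have $L^{-d}\mathcal H(LQ)\to\mathcal H_\alpha\operatorname{Vol}Q$ as $L\to\infty$, where $\mathcal H_\alpha\in(0,\infty)$ is the Pickands constant in dimension $d$. The letters $c,C$ denote positive constants that may change from line to line.

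**Norms.** Let $Q_0=[-2,2]^d$. For a finitely supported real measure $\mu$ on $Q_0$, put
$$\|\mu\|_*^2=\int|\hat\mu(\lambda)|^2(1+|\lambda|)^{-d-\alpha}d\lambda .$$
For a function $f$ on $Q_0$, and for a symmetric kernel $v$ vanishing on the diagonal, put
$$\|f\|=\sup_{\|\mu\|_*\le1}\Big|\int f\,d\mu\Big|,\qquad\|v\|=\sup_{\|\mu\|_*\le1}\Big|\iint v\,d\mu\,d\mu\Big|.$$
Lemma A.1 shows that these norms are finite for the functions and kernels used below. We use complex parameters $z=(v,f,\vartheta,\varepsilon,\gamma)$ with the norm $\|z\|=\|v\|+\|f\|+|\vartheta|+|\varepsilon|+|\gamma|$.

**Standard tools.** Let $Y$ be a continuous centred Gaussian field on a compact subset of a Euclidean space. The first three facts can be found in Adler and Taylor (2007).

- *Dudley's bound.* If $\mathbb E(Y(s)-Y(t))^2\le C|s-t|^\alpha$, the expected oscillation of $Y$ on a set of diameter $\varrho$ is at most $C'\varrho^{\alpha/2}$.
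- *Borell's inequality.* For $x>0$, $\mathbb P\{\max Y>\mathbb E\max Y+x\}\le\exp(-x^2/(2\max\operatorname{Var}Y))$.
- *Slepian's inequality.* For unit variance, decreasing the correlations increases the probability of crossing a given boundary.
- *Change of measure.* For deterministic $f$, the quantity $\mathbb E\max e^{Y-\operatorname{Var}Y/2-f}$ is unchanged when $Y$ is replaced by $Y-Y(t_0)$. To see this, tilt the measure by $e^{Y(t_0)}$, as in Dieker and Yakir (2014). In particular, $\mathcal H$ is translation invariant.

## 3. Main results

We begin with a local statement. Up to a very small error, the crossing probability on a small window depends holomorphically on the correlation and on the boundary.

**Proposition 3.1.** *Let $0<\alpha<2$. There are $C,c>0$, depending only on $d$ and $\alpha$, with the following property. Take an integer $n\ge C$, a box $Q\subset Q_0$, a number $\theta_0\in[0,n^{1/3}]$ and a real function $f_0$ with $f_0\ge0$ on $Q$ and $\|f_0\|\le n^{1/3}$. Then there is a function $G$, holomorphic and bounded by $n^C$ in the ball $\|z\|<n^{-C}$, for which (a) and (b) hold.*

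*(a) Let $u>0$, let $z=(v,f,\vartheta,u^{-2},\gamma)$ be real, and let $\theta=\theta_0+\vartheta\ge0$, $\Delta\ge0$, $\|z\|+\Delta\le n^{-C-1}$. Suppose that a continuous centred Gaussian field $\xi$ with unit variance and a continuous function $b$ satisfy on $Q$*
$$\Big|1-\mathbb E\xi(x)\xi(x')-\frac{\theta^2}{u^2}\big(|x-x'|^\alpha+v(x,x')\big)\Big|\le\Delta\frac{\theta^2}{u^2}|x-x'|^\alpha,$$
$$\Big|b(x)-u(1+\gamma)-\frac\theta u\big(f_0(x)+f(x)\big)\Big|\le\Delta\frac\theta u .$$
*Then*
$$\mathbb P\Big\{\max_Q(\xi-b)>0\Big\}=\frac{\varphi(u(1+\gamma))}u\Big(G(z)+O(n^{2C}\Delta+e^{-cn})\Big).$$

*(b) For real $|\vartheta|\le n^{-C-1}$ with $\theta=\theta_0+\vartheta\ge0$,*
$$G(0,0,\vartheta,0,0)=\mathbb E\max_{x\in Q}e^{\theta(\sqrt2B(x)-f_0(x))-\theta^2|x|^\alpha}+O(e^{-cn}).$$

*The implied constants depend only on $d$ and $\alpha$, and $G$ depends measurably on $Q$.*

*Proof.* See Appendix A.

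The next theorem is our main result.

**Theorem 3.2.** *Assume (A1) and (A2), and let $u\to\infty$.*

*(i) If $\beta\le\alpha/2$, then $P(u)/\Psi(u)=1+O(e^{-cu^2})$.*

*(ii) If $\alpha/2<\beta<\alpha$, then*
$$\boxed{\frac{P(u)}{\Psi(u)}\simeq1+u^{-\kappa}\sum_{\lambda\in\Gamma}c_\lambda u^{-\lambda}},\qquad\kappa=\frac{2(\alpha-\beta)}{2\beta-\alpha},$$
*where $c_0=\mathbb E\sup_K(\sqrt{2a}B-g_0)\in(0,\infty)$.*

*(iii) If $\beta=\alpha$, then*
$$\boxed{\frac{P(u)}{\Psi(u)}\simeq\sum_{\lambda\in\Gamma}c_\lambda u^{-\lambda}},\qquad c_0=\mathbb E\sup_{t\in K}e^{\sqrt{2a}B(t)-a|t|^\alpha-g_0(t)}\in(1,\infty).$$

*(iv) If $\beta>\alpha$, then*
$$\boxed{\frac{P(u)}{\Psi(u)}\simeq u^{d\omega}\sum_{\lambda\in\Gamma'}c'_\lambda u^{-\lambda}+\sum_{\lambda\in\Gamma}(c_\lambda+c''_\lambda\log u)\,u^{-\lambda}},$$
*where $c'_0=\mathcal H_\alpha a^{d/\alpha}\int_Ke^{-g_0(y)}dy$. Moreover, $c''_\lambda=0$ unless $\lambda+d\omega\in\Gamma'$, and all $c''_\lambda$ vanish if the $g_k$ are polynomials.*

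*Proof.* Parts (i)–(iii) are proved in Section 4, and part (iv) in Section 5.

The leading terms are the classical ones. In (iv), the first series comes from the region $|t|\asymp u^{-2/\beta}$, and the second from the region $|t|\asymp u^{-2/\alpha}$.

**Remark 3.3.** The proof of (i) uses only the bounds $1-r(s,t)\le C|s-t|^\alpha$ and $1-\sigma(t)\ge c|t|^{\alpha/2}$ near $0$, and it allows $\alpha=2$. It therefore applies at each endpoint for the Legendre process of Konakov and Panov (2014). For that process, the exponential bound is due to Konakov, Panov and Piterbarg (2020).

For smooth coefficients, the first terms in (iv) can be summed in closed form. For a standard normal $Z$ and $x>0$, define the Hermite function
$$\rho_\alpha(x)=\varphi(x)\,\mathbb E(x+\mathrm iZ)^{2/\alpha-1}=\varphi(x)x^{2/\alpha-1}\Big(1-\frac{(2-\alpha)(1-\alpha)}{\alpha^2x^2}+O(x^{-4})\Big),\tag{2}$$
where the expansion is for $x\to\infty$. Let $\mathcal B_\alpha=\lim_{x\to\infty}(\mathcal H([0,x])-\mathcal H_\alpha x)$. By Lemma 6.1, this limit exists and lies in $[1,\infty)$.

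**Theorem 3.4.** *Let $d=1$, and let $X$ have smooth coefficients with $\beta\in\{1,2\}$, $\beta>\alpha$. Put $\iota=1$ if $0$ is an endpoint of $T$, and $\iota=0$ otherwise. Then, for small fixed $\delta>0$ and every $\eta>0$,*
$$\boxed{P(u)=\mathcal H_\alpha\int_{T\cap[-\delta,\delta]}A(t,t)^{1/\alpha}\rho_\alpha\Big(\frac u{\sigma(t)}\Big)dt+\frac{\iota\,\mathcal B_\alpha}2\Psi(u)+O\big(u^{-\omega+\eta}\Psi(u)\big).}$$

*Proof.* See Section 6.2.

Since $P(u)\asymp u^\omega\Psi(u)$, the relative error here is $O(u^{-2\omega+\eta})$.

**Corollary 3.5.** *Let $B_H$ be a standard fractional Brownian motion with Hurst index $H$.*

*(a) For $1/2<H<1$ and $\kappa=(2H-1)/(1-H)$,*
$$\frac{\mathbb P\{\max_{[0,1]}B_H>u\}}{\Psi(u)}\simeq1+\sum_{i\ge0,\;j\ge1}c_{ij}u^{-2i-j\kappa},\qquad c_{01}=\mathbb E\sup_{t\ge0}(B_H(t)-Ht).$$

*(b) For $0<H<1/2$ and $\omega=1/H-2$, the same ratio has a complete expansion in the powers $u^{\omega-2i-j\omega}$, $i,j\ge0$. For every $\eta>0$,*
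$$\mathbb P\Big\{\max_{[0,1]}B_H>u\Big\}=\frac{\mathcal H_{2H}}{2^{1/(2H)}H}\int_u^\infty\frac{\rho_{2H}(x)}x\,dx+\Big(\frac{\mathcal B_{2H}}2+O(u^{-\omega+\eta})\Big)\Psi(u).$$

*(c) For $b>0$, let $\psi=\mathbb P\{\sup_{t\ge0}(B_H(t)-bt)>x\}$ and $u=x^{1-H}b^HH^{-H}(1-H)^{H-1}$. For $0<H<1$ and $\omega=1/H-1$, the ratio $\psi/\Psi(u)$ has a complete expansion in the powers $u^{\omega-i-j\omega}$, $i,j\ge0$. If $H<1/2$, then*
$$\psi=\frac{\mathcal H_{2H}\,u^{1/H-2}e^{-u^2/2}}{2^{1/(2H)}\sqrt{H(1-H)}}\Big(1+\frac{c_H+o(1)}{u^2}\Big),$$
$$c_H=\frac{(1-H)(3H-1)}{2H^2}+\frac1{12H(1-H)}-\frac56 .$$

*Proof.* See Section 6.3.

Finally, let $F_m(u)=(1-P(u))^m$ be the distribution function of the largest of $m$ independent copies of $\max_TX$.

**Corollary 3.6.** *Assume (A1) and (A2). For every $N$, some partial sum $S_N$ of the expansion in Theorem 3.2 satisfies*
$$\sup_{u\ge\sqrt{\log m}}\big|F_m(u)-e^{-m\Psi(u)S_N(u)}\big|=O((\log m)^{-N}).$$
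*The distance $\sup_u|F_m(u)-e^{-m\Psi(u)}|$ is $O(m^{-c})$ if $\beta\le\alpha/2$. It is equivalent to $e^{-1}c_0(2\log m)^{-\kappa/2}$ if $\alpha/2<\beta<\alpha$, and it does not tend to zero if $\beta\ge\alpha$.*

*Proof.* See Section 6.4.

## 4. Sharp maximum of the variance

Sections 4.1–4.3 are also used for $\beta>\alpha$.

### 4.1. Localization

Fix a small $\delta>0$ such that, on $T_\delta=K\cap[-\delta,\delta]^d\subset T$,
$$g(t)\asymp|t|^\beta,\qquad1-r(s,t)\asymp|s-t|^\alpha,\qquad r\ge1/2 .$$
Put $\xi=X/\sigma$, and introduce the excursion set
$$\mathcal E=\{t\in T_\delta:\ \xi(t)>u(1+g(t))\}.$$
Outside $T_\delta$, the variance is bounded away from $1$. So Borell's inequality gives
$$P(u)=\mathbb P\{\mathcal E\ne\emptyset\}+O(e^{-cu^2}\Psi(u)).\tag{3}$$

**Lemma 4.1.** *Let $u$ be large and $\ell>0$ small.*

*(a) We have*
$$\mathbb P\{\exists t\in\mathcal E:|t|>\ell\}\le u^Ce^{-cu^2\ell^\beta}\Psi(u),\qquad\mathbb P\{\operatorname{diam}\mathcal E>\ell\}\le u^Ce^{-cu^2\ell^\alpha}\Psi(u).$$

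*(b) Let $\alpha/2\le\beta'<\alpha$, and let $g(t)\ge c|t|^{\beta'}$. If $\delta$ is small enough and $u\ell^{\beta'-\alpha/2}$ is large enough, then*
$$\mathbb P\{\xi(0)\le u,\ \exists t\in\mathcal E:|t|>\ell\}\le C\exp(-cu^2\ell^{2\beta'-\alpha})\Psi(u).$$

*Proof.* (a) Cover $T_\delta$ by $O(u^{2d/\alpha})$ cubes of side $u^{-2/\alpha}$. On each cube, the expected maximum of $\xi$ is $O(1/u)$. For the first bound, apply Borell's inequality on each cube at the level $u(1+c\ell^\beta)$. For the second, apply it to $(\xi(s)+\xi(t))/2$ on each product of two cubes, restricted to $|s-t|\ge\ell$. The variance there is at most $1-c\ell^\alpha$.

(b) The field $Y(t)=\xi(t)-r(0,t)\xi(0)$ is independent of $\xi(0)$, vanishes at $0$, and satisfies $\mathbb E(Y(s)-Y(t))^2\le C|s-t|^\alpha$. Given $\xi(0)=u-y/u$ with $y\ge0$, the inclusion $t\in\mathcal E$ implies
$$Y(t)>cu|t|^{\beta'}+y/(2u).$$
On a shell $\varrho/2<|t|\le\varrho$ with $\varrho\ge\ell$, the bounds of Dudley and Borell show that this has probability at most
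$$\exp\big(-c(u\varrho^{\beta'}+y/u)^2\varrho^{-\alpha}\big)\le\exp\big(-cu^2\ell^{2\beta'-\alpha}-2cy\varrho^{\beta'-\alpha}\big).$$
The density of $y$ is at most $e^y\varphi(u)/u$. For small $\delta$ we have $c\varrho^{\beta'-\alpha}\ge1$, so integration over $y$ gives a factor $C\varrho^{\alpha-\beta'}$. This factor is summable over dyadic $\varrho$. ∎

Take $\beta'=\alpha/2$ in (b) and let $\ell\to0$. Together with (3), this proves Theorem 3.2(i). From now on, $\beta>\alpha/2$.

### 4.2. From local approximations to an expansion

The next lemma allows our coefficients to depend on the order of magnitude of $u$. Its proof is the dyadic argument of Campanato (1964).

**Lemma 4.2.** *Let $\Lambda_1\subset\Lambda\subset\mathbb R$ have finitely many points in each half-line $[-N,\infty)$. Consider the functions $u^\lambda$, $\lambda\in\Lambda$, and $u^\lambda\log u$, $\lambda\in\Lambda_1$. Suppose that for each $N$ there is a finite family of them such that, for every large $U$, a linear combination of this family approximates $h(u)$ within $O(U^{-N})$ on $[U,4U]$. Then $h$ has an asymptotic expansion in these functions.*

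*Proof.* Enlarge the family so that it contains $u^\lambda$ whenever it contains $u^\lambda\log u$. Its span is then invariant under dilations.

The combinations for $U=2^j$ and $U=2^{j+1}$ differ by $O(2^{-jN})$ on $[2^{j+1},2^{j+2}]$. Rescale this interval to $[2,4]$ and use the equivalence of norms on the span. It follows that the coefficients with exponent $\lambda$ differ by $O(j2^{-j(N+\lambda)})$.

For $\lambda>-N$, these coefficients therefore converge, with an error of the same order. For $\lambda\le-N$, they are $O(j^22^{-j(N+\lambda)})$. Hence $h$ equals a fixed combination plus $O(u^{-N}\log^2u)$. The coefficients obtained for different $N$ agree, by uniqueness of asymptotic expansions. ∎

We apply the lemma to $h(u)=uP(u)/\varphi(u)$. The ratio $u\Psi(u)/\varphi(u)$ has an expansion in powers of $u^{-2}$ with leading term $1$, so the result transfers to $P/\Psi$.

### 4.3. Choice of the windows

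Let $u\in[U,4U]$, and put
$$L=(\log U)^\nu,\qquad n=\lceil L^4\rceil,\qquad\ell=Lu^{-\nu},\qquad\theta=u\sqrt{a\ell^\alpha}=\sqrt a\,L^{\alpha/2}u^{-\kappa}.$$
We call a quantity *negligible* if it is $O(U^{-N}\Psi(u))$ for every $N$. The sign $\lesssim$ denotes an inequality up to a constant times a power of $\log U$.

On a window $t+\ell Q\subset T_\delta$, we apply Proposition 3.1 to the field $\xi(t+\ell x)$ and the boundary $u(1+g(t+\ell x))$. Its two conditions become
$$\frac{1-r(t+\ell x,t+\ell x')}{a\ell^\alpha}=(1+O(\Delta))|x-x'|^\alpha+v(x,x'),\tag{4}$$
$$\frac{u^2}\theta\big(g(t+\ell x)-\gamma\big)=f_0(x)+f(x)+O(\Delta).\tag{5}$$

Every window to which we apply it lies within $U^{-c}$ of the origin. Truncating (A1) and (A2) far enough therefore gives $\Delta\le U^{-N}$ for any prescribed $N$. In Sections 4 and 5, all sums over $j$ and $k$ are truncated in this way.

In each application, $\|z\|\le U^{-c}$. Since $n\lesssim1$, Cauchy's estimates allow us to replace $G$ by its Taylor polynomial at $0$, of a degree independent of $U$, with error $O(U^{-N})$. The error $e^{-cn}$ is smaller than every power of $U$.

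### 4.4. Proof of Theorem 3.2(ii) and (iii)

Let $Q=K\cap Q_0$. Since $u^2\ell^{2\beta-\alpha}=\log^2U$, the difference between $P(u)$ and $\mathbb P\{\mathcal E\cap\ell Q\neq\emptyset\}$ is negligible. This follows from (3) and Lemma 4.1(b) for $\beta<\alpha$, and from (3) and Lemma 4.1(a) for $\beta=\alpha$.

Conditions (4) and (5) hold with $t=0$, $\gamma=0$ and
$$f_0=\frac{L^{\beta-\alpha/2}}{\sqrt a}g_0,\qquad f=\frac{L^{\beta-\alpha/2}}{\sqrt a}\sum_{k\ge1}\ell^{\beta_k-\beta}g_k,\qquad v=\frac1a\sum_j\ell^{\alpha_j-\alpha}v_j .$$
Take $(\theta_0,\vartheta)=(\theta,0)$ if $\beta=\alpha$, and $(\theta_0,\vartheta)=(0,\theta)$ if $\beta<\alpha$.

Then $G$ depends on $U$ but not on $u$. The parameter $z$ is a finite combination of powers $u^{-\lambda}$, $\lambda\in\Gamma\setminus\{0\}$, with vector coefficients of norm $\lesssim1$ that do not depend on $u$. Thus a Taylor polynomial of $G(z)$ is a combination of powers $u^{-\lambda}$, $\lambda\in\Gamma$, and Lemma 4.2 applies.

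For $\beta=\alpha$, Proposition 3.1(b) and self-similarity give
$$G(0)=\mathbb E\max_{t\in LQ}e^{\sqrt{2a}B(t)-a|t|^\alpha-g_0(t)}+o(1)\to c_0 .$$
The limit is finite, because a unit cube $S$ in $K$ contributes at most $Ce^{-\min_Sg_0}$. This proves (iii).

For $\beta<\alpha$, let $z^0$ be $z$ with $\vartheta$ replaced by $0$. Proposition 3.1(a), applied with $\theta=0$, gives $G(z^0)=u\Psi(u)/\varphi(u)+O(e^{-cn})$. Every Taylor term of $G(z)-G(z^0)$ contains the factor $\vartheta$, and hence the factor $u^{-\kappa}$. This gives the form of the series in (ii).

By Cauchy's estimates and Proposition 3.1(b),
$$G(z)-G(z^0)=G(0,0,\theta,0,0)-G(0)+O(\theta U^{-c})=\theta\,\mathbb E\max_Q(\sqrt2B-f_0)+O(\theta U^{-c}).$$
The main term equals $u^{-\kappa}\mathbb E\max_{LQ}(\sqrt{2a}B-g_0)$, and this expectation increases to $c_0>0$. Since $\beta>\alpha/2$, Borell's inequality on dyadic shells shows that $c_0<\infty$. This proves (ii). ∎

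## 5. Flat maximum of the variance

Now let $\beta>\alpha$. Then $\ell=Lu^{-2/\alpha}$ and $\theta=\sqrt a\log U$. We take $\theta_0=\theta$, $\vartheta=0$ and $f_0=0$. The relevant region has size $u^{-2/\beta}$, which is much larger than one window.

### 5.1. Sliding windows

Put $Q_e=\prod_i[0,e_i]$. Let $S\subset\mathbb R^d$ be a non-empty $\sigma$-compact set of diameter at most $1$. For $e_1\ge1$, every non-empty section of $S-Q_e$ parallel to the first axis is an interval. Its length is $e_1$ plus a quantity independent of $e_1$. The same holds for the other axes.

So $\operatorname{Vol}(S-Q_e)$ is affine in each $e_i\ge1$. Letting all $e_i\to\infty$ shows that the coefficient of $e_1\cdots e_d$ is $1$. Therefore
$$\sum_{e\in\{1,2\}^d}(-1)^{e_1+\dots+e_d}\operatorname{Vol}(S-Q_e)=1 .$$

Apply this to $S=\mathcal E/\ell$. The volumes are always $O(\ell^{-d})$, and $\mathbb P\{\operatorname{diam}\mathcal E>\ell\}$ is negligible. Up to a negligible term, we obtain
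$$P(u)=\sum_{e\in\{1,2\}^d}(-1)^{e_1+\dots+e_d}I_e,\qquad I_e=\int_{\mathbb R^d}\mathbb P\{\mathcal E\cap\ell(\tau+Q_e)\neq\emptyset\}\,d\tau .\tag{6}$$

After reflections, each half-line factor of $K$ is $[0,\infty)$. In such a coordinate, a window with $\tau_i\in[-e_i,0]$ leaves the trace $[0,e_i+\tau_i]$. Hence $I_e$ is a sum, over the faces $F$ of $K$ including $K$ itself, of terms
$$J=\int_F\mathbb P\{\mathcal E\cap\ell(\tau+Q)\ne\emptyset\}\,d\tau,\qquad Q=\prod_i[0,l_i].$$
Here $l_i=e_i$ for the coordinates that vary on $F$, and each remaining $l_i$ is then integrated over $[0,e_i]$. It suffices to approximate $J$ uniformly in $Q$.

By Lemma 4.1(a), the part $|\tau|>u^\omega$ is negligible. We split the rest at $|\tau|=R:=U^{\omega/2}$.

### 5.2. Inner windows

For $|\tau|\le R$, conditions (4) and (5) hold with $t=\ell\tau$, $\gamma=0$ and
$$f(x)=\frac{u^2}\theta\sum_{k\ge0}\ell^{\beta_k}g_k(\tau+x),\qquad v(x,x')=\frac1a\sum_j\ell^{\alpha_j-\alpha}v_j(\tau+x,\tau+x').$$
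By Lemma A.1, the summands have norms $O(u^2(\ell R)^{\beta_k})$ and $O((\ell R)^{\alpha_j-\alpha})$. Both are $O(U^{-c})$.

For fixed $U$, $\tau$ and $Q$, each summand depends on $u$ through a power $u^{-\lambda}$ with $\lambda\in\Gamma$. The domain $|\tau|\le R$ does not depend on $u$. So, to any polynomial accuracy, this part of $uJ/\varphi(u)$ is a finite combination of such powers.

### 5.3. Outer windows

Let $D=\dim F\ge1$, and change variables to $y=u^{2/\beta}\ell\tau=Lu^{-\omega}\tau$. The domain becomes
$$\varrho\le|y|\le L,\qquad\varrho=RLu^{-\omega}\le U^{-c}.$$
A point of the window is $u^{-2/\beta}(y+Lu^{-\omega}x)$.

Call a function $u^{-\lambda}h(y)$ *admissible* if $h$ is homogeneous of some degree $p$ and
$$\lambda\in\Gamma',\qquad\lambda+\omega p\in\Gamma .$$
Products of admissible functions are admissible, and so is $u^{-2}$.

Take $\gamma=\sum_ku^{-2\beta_k/\beta}g_k(y)$. Expand $g_k(y+Lu^{-\omega}x)$ and $\pi_j(2y+Lu^{-\omega}(x+x'))$ by Taylor's formula. Since $Lu^{-\omega}/|y|\le1/R$, finitely many terms give any polynomial accuracy in (4) and (5).

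Thus $f$ is a combination of the fixed monomials $x^i$, $|i|\ge1$, and $v$ is a combination of the fixed kernels $(x+x')^iw_j(x-x')$. Up to factors that depend only on $U$ and are $\lesssim1$, the coefficients are, respectively,
$$u^{-2(\beta_k-\beta)/\beta-|i|\omega}\,\partial^ig_k(y),\qquad u^{-\lambda_j-|i|\omega}\,\partial^i\pi_j(y).$$
They are admissible, because $\lambda+\omega p$ equals $\nu(\beta_k-\alpha)$ and $\nu(\alpha_j-\alpha)$ respectively. They are also $O(U^{-c})$ on the domain.

The terms of $\gamma$, and those of the last exponent in
$$\varphi(u(1+\gamma))=\varphi(u)\,e^{-g_0(y)}\exp\big(g_0(y)-u^2\gamma-u^2\gamma^2/2\big),$$
are likewise admissible and $O(U^{-c})$, once $g_0(y)$ has been cancelled.

Now expand $G$ and this exponential. To any polynomial accuracy, the outer part of $uJ/\varphi(u)$ is a finite combination, with coefficients $\lesssim1$ independent of $u$, of the terms
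$$u^{D\omega-\lambda}\int_{F\cap\{|y|\ge\varrho\}}h(y)e^{-g_0(y)}dy\tag{7}$$
with $u^{-\lambda}h$ admissible. We have removed the restriction $|y|\le L$, at a cost smaller than every power of $U$.

Pass to polar coordinates and expand $e^{-g_0}$ near the origin. For every large integer $M$, the integral in (7) equals
$$b_*+\sum_{0\le i<M}b_i\varrho^{\,p+D+i\beta}+O(\varrho^{\,p+D+M\beta}),$$
with constants $b_*,b_i$, where a power with exponent zero is to be replaced by $\log\varrho$. Since $\varrho\le U^{-c}$, the remainder is as small as required. For fixed $U$, the radius $\varrho$ is a constant multiple of $u^{-\omega}$. So (7) produces three kinds of terms.

1. The constant $b_*$ gives $u^{d\omega-\lambda'}$ with $\lambda'=\lambda+(d-D)\omega\in\Gamma'$.
2. A power of $\varrho$ gives $u^{-\lambda''}$ with $\lambda''=\lambda+\omega p+i\beta\omega$. This belongs to $\Gamma$, because $\beta\omega=\nu(\beta-\alpha)$.
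3. A logarithm arises only if $p+D+i\beta=0$. Then $\lambda''+d\omega=\lambda'\in\Gamma'$.

If the $g_k$ are polynomials, every non-zero $h$ is a polynomial. Then $p\ge0$, and the third case is impossible.

### 5.4. Completion of the proof

Lemma 4.2 now gives the expansion in Theorem 3.2(iv). It remains to identify $c'_0$.

The inner windows and the proper faces contribute $O(u^{d\omega-c}\Psi(u))$. On the outer windows of $K$, we have
$$G(z)=G(0)+O(U^{-c}),\qquad G(0)=\mathcal H(a^{1/\alpha}LQ_e)+O(e^{-cn}).$$
Hence
$$\frac{I_e}{u^{d\omega}\Psi(u)}\to e_1\cdots e_d\,\mathcal H_\alpha a^{d/\alpha}\int_Ke^{-g_0(y)}dy .$$
Substitution into (6) completes the proof. ∎

## 6. Explicit formulas

### 6.1. Windows with constant coefficients

Let $d=1$, and write $\mathcal H(x)=\mathcal H([0,x])$.

**Lemma 6.1.** *We have $\mathcal H(x)=\mathcal H_\alpha x+\mathcal B_\alpha+O(e^{-cx^\alpha})$, with $1\le\mathcal B_\alpha<\infty$.*

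*Proof.* Let $S_1,S_2,S_3$ be the maxima of $e^{\sqrt2B(t)-|t|^\alpha}$ on adjacent intervals of lengths $x$, $y$ and $h\le1$. Then
$$0\le S_1\vee S_2+S_2\vee S_3-S_1\vee S_2\vee S_3-S_2\le\sqrt{S_1S_3}.$$
The right side is the maximum of $\exp(Y-\operatorname{Var}Y/2-|s-t|^\alpha/4)$, where $Y=(B(s)+B(t))/\sqrt2$ and $s,t$ run over the first and third intervals. On each unit square, the change of measure and the bounds of Dudley and Borell give $\mathbb E\max e^{Y-\operatorname{Var}Y/2}\le C$. Summing over squares, we obtain
$$0\le[\mathcal H(y+h)-\mathcal H(y)]-[\mathcal H(x+y+h)-\mathcal H(x+y)]\le Ce^{-cy^\alpha}.$$
So the increments of step $h$ decrease to a limit, which must be $\mathcal H_\alpha h$. Thus $\mathcal H(y)-\mathcal H_\alpha y$ is non-decreasing, equals $1$ at $0$, and has increments $O(e^{-cy^\alpha})$. ∎

Keep the notation of Section 5, and let $|t|\le Lu^{-2/\beta}$. Put $\bar u=u/\sigma(t)$ and $w=A(t,t)\ell^\alpha$. Let $\zeta_0$ be the centred Gaussian process with covariance $V-|x-x'|^\alpha$ from Lemma A.1. With an independent standard normal $Z$, the process $\sqrt{1-Vw}\,Z+\sqrt w\,\zeta_0$ has correlation $1-w|x-x'|^\alpha$. Let $p_t(q)$ be the probability that it exceeds $\bar u$ on an interval of length $q$.

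We claim that, uniformly in $q\in[1,2]$ and up to a negligible term,
$$p_t(q)=q\ell\,\mathcal H_\alpha A(t,t)^{1/\alpha}\rho_\alpha(\bar u)+\mathcal B_\alpha\Psi(\bar u).\tag{8}$$

Consider the entire function $W(s)=\mathbb E\exp(s\max_{[0,q]}\zeta_0-Vs^2/2)$. Laplace inversion along the vertical line through $\bar u$ gives
$$p_t(q)=\varphi(\bar u)\,\mathbb E\frac{W(\sqrt w(\bar u+\mathrm iZ))}{\bar u+\mathrm iZ}.\tag{9}$$
The integral converges absolutely, since $|W(s)|\le W(\operatorname{Re}s)e^{V(\operatorname{Im}s)^2/2}$ and $w\to0$.

For $s>0$, the change of measure gives $W(s)=\mathcal H(qs^{2/\alpha})$. Consider $W(s)-\mathcal H_\alpha qs^{2/\alpha}-\mathcal B_\alpha$ on the unit disc centred at $\sqrt w\,\bar u\asymp\log U$. This function is $\lesssim1$ on the disc. By Lemma 6.1, it is $O(e^{-c\log^2U})$ on the real diameter. The two-constants theorem extends the latter bound, with a smaller $c$, to the concentric disc of radius $1/2$.

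The part $|Z|>1/(2\sqrt w)$ of (9) is negligible. So we may replace $W(s)$ in (9) by $\mathcal H_\alpha qs^{2/\alpha}+\mathcal B_\alpha$. Since $\varphi(\bar u)\mathbb E(\bar u+\mathrm iZ)^{-1}=\Psi(\bar u)$, this proves (8).

### 6.2. Proof of Theorem 3.4

By (6), $P(u)=I_2-I_1$ up to a negligible term. Take a window in $T_\delta$ with centre $t$, where $|t|\le Lu^{-2/\beta}$, and with $Q=[-q/2,q/2]$, $q\in\{1,2\}$.

By (1), conditions (4) and (5) hold with $\gamma=g(t)$ and
$$v=\Big(\frac{A(t,t)}a-1+\eta_1(x+x')\Big)|x-x'|^\alpha,\qquad f=\eta_2x .$$
Here
$$|\eta_1|+|\eta_2|\lesssim\ell+u^2\ell|t|^{\beta-1}\lesssim u^{-\omega},\qquad\Delta\lesssim\ell^{2-\alpha}+u^2\ell^2\lesssim u^{-2\omega}.$$
The last bound uses $\beta\le2$.

Write $z=z_0+z_1$, where $z_1$ collects the terms with $\eta_1$ and $\eta_2$. The reflection $x\mapsto-x$ preserves the crossing probability and replaces $z$ by $z_0-z_1$. Apply Proposition 3.1 to both descriptions and take the average. The terms linear in $z_1$ cancel, leaving $G(z_0)$ with an error $\lesssim u^{-2\omega}$. The parameter $z_0$ describes the process of Section 6.1. So the crossing probability equals $p_t(q)$ with an error $\lesssim u^{-2\omega}\Psi(u)$.

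After integration over $|\tau|\le u^\omega$, the total error is $\lesssim u^{-\omega}\Psi(u)$. By (8), the integral of $p_{\ell\tau}(2)-p_{\ell\tau}(1)$ gives the first term in the theorem; extending it to $T_\delta$ adds a negligible amount. This settles the case $\iota=0$.

If $0$ is an endpoint, the centres $\tau$ of the full windows start at $q/2$. The truncated windows $[0,q\ell]$ contribute to $I_2-I_1$ only for $q\in[1,2]$. Within distance $O(\ell)$ of the origin, Proposition 3.1 lets us replace both the crossing probability and $p_t(q)$ by $p_0(q)$, with an error $\lesssim u^{-\omega}\Psi(u)$. The additional term is therefore
$$\int_1^2p_0(q)\,dq-p_0(2)+\tfrac12p_0(1).$$
By (8), it equals $\mathcal B_\alpha\Psi(u)/2$ up to a negligible term. ∎

### 6.3. Fractional Brownian motion

**Proof of Corollary 3.5.** The correlation of $B_H$ satisfies
$$1-r(s,t)=\frac{|s-t|^{2H}-(s^H-t^H)^2}{2s^Ht^H}.$$
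Near time $1$, this has the form (1) with $\alpha=2H$ and $A(t,t)=t^{-2H}/2$. In particular, $a=1/2$, and each $p_j$ is $2H$ or $2$ plus a non-negative even integer.

**1.** For $X(t)=B_H(1-t)$, we have $\beta=1$ and $g_0(t)=Ht$. If $H>1/2$, then $\nu=\kappa+2$ and $\nu(2-\alpha)=2$. So $\Gamma$ is generated by $2$ and $\kappa$, and Theorem 3.2(ii) gives (a).

If $H<1/2$, then $2/\alpha=\omega+2$. So all generators of $\Gamma$ and $\Gamma'$ are non-negative integer combinations of $2$ and $\omega$. Theorems 3.2(iv) and 3.4, with the substitution $x=u(1-t)^{-H}$, give (b).

**2.** By self-similarity, $\psi$ is the probability that $B_H(t)/(1-H+Ht)$ exceeds $u$ on $[0,\infty)$. This process is bounded, and its variance has a unique maximum $1$ at $t=1$, with $\beta=2$. By Borell's inequality, we may restrict it to $[1/2,2]$. Since $2/\alpha=\omega+1$, Theorem 3.2(iv) gives the stated powers.

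Substitute $t=e^s$ in Theorem 3.4. With relative error $O(u^{-2\omega+\eta})$, we obtain
$$\psi=\frac{\mathcal H_{2H}}{2^{1/(2H)}}\int_{\mathbb R}\rho_{2H}(uk(s))\,ds,\qquad k(s)=(1-H)e^{-Hs}+He^{(1-H)s}.$$
For $H<1/2$ and small $\eta$, this error is $o(u^{-2})$. With $h=H(1-H)$, we have
$$\frac{k(s)^2-1}2=\frac{hs^2}2+\frac{h(1-2H)s^3}6+\frac{hs^4}{24}+O(s^5).$$
Laplace's method and (2) give the stated leading term. The relative coefficient of $u^{-2}$ is
$$\frac\omega2-\frac{\omega(\omega-1)}2-\frac1{8h}+\frac{5(1-4h)}{24h}=c_H .\qquad∎$$

### 6.4. Sequence of accompanying laws

**Proof of Corollary 3.6.** We have $|(1-p)^m-e^{-mp}|\le1/m$ for $p\in[0,1]$. Also, uniformly in $x\ge0$ and $|\epsilon|\le1/2$,
$$e^{-x}-e^{-x(1+\epsilon)}=\epsilon xe^{-x}+O(\epsilon^2).$$
For $u\ge\sqrt{\log m}$, apply this with $\epsilon$ equal to the relative error given by Theorem 3.2. This proves the two upper bounds. For $u<\sqrt{\log m}$ and large $m$, both $F_m(u)$ and $e^{-m\Psi(u)}$ are at most $\exp(-m^{1/3})$.

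In case (ii), take $x=m\Psi(u)$ and $\epsilon\sim c_0u^{-\kappa}$. The factor $xe^{-x}$ has maximum $e^{-1}$, and it is bounded away from $0$ only when $u\sim\sqrt{2\log m}$. This gives the stated equivalent. For $\beta\ge\alpha$, choose $u$ with $m\Psi(u)=1$ and use $\liminf P(u)/\Psi(u)>1$. ∎

## 7. Discussion

Under (A1) and (A2), our findings are as follows.

1. Each of the three regimes of the Piterbarg–Prisyazhnyuk theorem has a complete expansion with explicit exponents.
2. The regime $\beta<\alpha$ splits at $\beta=\alpha/2$. This threshold decides whether the one-point accompanying law has polynomial or logarithmic accuracy.
3. In the setting of Theorem 3.4, the constants $\mathcal H_\alpha$ and $\mathcal B_\alpha$ determine every term of order at least $\Psi(u)$.

We do not compute the general coefficients, and we do not claim that every permitted term, in particular a logarithmic one, is present. Different leading exponents in different directions are not covered. Finally, our results concern the Gaussian step of the maximal deviation problem. The trigonometric, Legendre and Haar systems of Konakov and Panov (2014) do not satisfy (A2), and among them only the Legendre system is covered, through Remark 3.3.

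## Appendix A. Some proofs

### A.1. The model field

**Lemma A.1.**

*(a) Polynomials have finite norm. If $h$ is homogeneous of degree $p>\alpha/2$, then $\|h(\tau+\cdot)\|\le C(1+|\tau|)^p$.*

*(b) If $\pi$ is a polynomial and $w$ is even and homogeneous of degree at least $\alpha$, then the kernel $\pi(x+x')w(x-x')$ has finite norm.*

*(c) There is $V>0$ such that $\iint(V-|x-x'|^\alpha)\,d\mu\,d\mu\asymp\|\mu\|_*^2$.*

*Proof.* The norm $\|f\|$ is at most a constant times the norm of any extension of $f$ in the Sobolev space $H^{(d+\alpha)/2}(\mathbb R^d)$. This covers polynomials. Let $\chi$ be a smooth cut-off function and let $h$ be homogeneous of degree $p>0$. A dyadic decomposition gives the standard bound
$$|\widehat{\chi h}(\lambda)|\le C(1+|\lambda|)^{-d-p}.\tag{10}$$
This proves (a) for bounded $\tau$. For large $\tau$, all derivatives of $h(\tau+\cdot)$ are $O(|\tau|^p)$ near $Q_0$.

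Part (b) follows from (10) and Fourier inversion, because multiplication by a smooth compactly supported function is bounded in $\|\cdot\|_*$.

The upper bound in (c) follows from (a) and (b). For the lower bound, write $\mu=\mu_0+M\delta_0$, where $\mu_0$ has total mass zero. The quadratic form equals
$$VM^2+c\int|\hat\mu_0(\lambda)|^2|\lambda|^{-d-\alpha}d\lambda-2M\int|x|^\alpha d\mu_0 .$$
By (a), this is at least $VM^2+c\|\mu_0\|_*^2-C|M|\|\mu_0\|_*$. It remains to take $V$ large. ∎

For real $v$ of small norm, the kernel $R_v=V-|x-x'|^\alpha-v$ therefore lies between $R_0/2$ and $2R_0$ as a quadratic form. Let $\zeta_v$ be the continuous centred Gaussian field with covariance $R_v$. Since $\|\delta_x-\delta_{x'}\|_*^2\le C|x-x'|^\alpha$, we have
$$\mathbb E(\zeta_v(x)-\zeta_v(x'))^2\le C|x-x'|^\alpha,\qquad|f(x)-f(x')|\le C\|f\||x-x'|^{\alpha/2},\qquad|f|\le C\|f\|.\tag{11}$$

### A.2. Locating the maximum

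Let $Y=\zeta_v-f_0-f$, where $v$ and $f$ are real and of small norm, and $\|f_0\|\le n^{1/3}$. Put $M=\max_QY$ and $h_k=2^{-k\alpha/2}$.

A *cell* of level $k$ is a non-empty intersection of $Q$ with a closed dyadic cube of side $2^{-k}$ in $Q_0$. Its *representative* is its point nearest to the centre of that cube.

We define a search as follows. All cells of level $0$ are active. At level $k$, inspect $Y$ at the representatives of the active cells. Retain the cells whose value is within $nh_k$ of the largest value inspected at this level. Their children are active at level $k+1$. Stop after inspecting level $n$.

Let $S$ be the set of inspected points. The rule does not depend on $v$ or $f$. For a fixed set $S'$, the event $\{S=S'\}$ is determined by the values of $Y$ on $S'$.

**Lemma A.2.** *There is $C_1$ such that, for large $n$, with probability at least $1-e^{-n}$,*
$$|S|\le n^{C_1},\qquad\max_Q|Y|\le n,\qquad\max_SY\ge M-nh_n .$$

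*Proof.* **1.** By (11) and the bounds of Dudley and Borell, the following holds outside an event of probability $O(n2^{nd}e^{-cn^2})$: we have $\max_Q|Y|\le n$, and $Y$ oscillates by at most $nh_k$ on each cell of level $k\le n$.

In that case, an active cell containing a maximizer is always retained. So the largest value inspected at level $k$ is at least $M-nh_k$. Every retained cell then has a maximum of at least $M-2nh_k$. It remains to count such cells.

**2.** Fix a level $l\le n$. Split its cubes into $2^d$ classes according to the parities of their coordinates, and consider one class. Choose rescaled translates $b_i$ of one smooth bump, so that $b_i=1$ on the $i$th cube and the supports are disjoint.

For integer $s\ge0$, the squared $H^s$ norm of $\sum a_ib_i$ is at most $C2^{l(2s-d)}\sum a_i^2$. By interpolation,
$$\Big\|\sum a_ib_i\Big\|^2\le Ch_l^{-2}\sum a_i^2 .$$
Taking $a_i=\int b_i\,d\mu$ and using Lemma A.1(c), we get
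$$\operatorname{Var}\int\zeta_v\,d\mu\ge c^2h_l^2\sum_i\Big(\int b_i\,d\mu\Big)^2 .$$
Hence $\zeta_v$ has the law of $\zeta'+ch_l\sum Z_ib_i$, where the $Z_i$ are independent standard normal variables, independent of the continuous field $\zeta'$. Given $\zeta'$, the cell maxima in this class are $ch_l(m_i+Z_i)$, with fixed numbers $m_i$.

**3.** Put $\epsilon=1/(cn^2)$. We bound the probability that more than $n$ of the numbers $m_i+Z_i$ lie within $\epsilon$ of the largest one, while all $Z_i\le n$.

Condition on the set $I$ of the indices of the $n$ largest numbers, and on the next largest value $y$. The variables $m_i+Z_i$, $i\in I$, are then independent, each conditioned to exceed $y$. Our event requires $y-m_i\le n$ and $m_i+Z_i\le y+\epsilon$ for all $i\in I$. Since $\varphi(x)/\Psi(x)\le x_++1$, its probability is at most
$$(\epsilon(n+2))^n\le e^{-2n}.$$
The probability that some $Z_i>n$ is $O(2^{nd}e^{-n^2/2})$.

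Now sum over levels and classes. Outside an event of probability $o(e^{-n})$, every level $l\le n$ has at most $2^dn$ cells whose maximum is at least $M-h_l/n^2$.

**4.** Let $p$ be the least integer with $2^{p\alpha/2}\ge2n^3$. For $k\ge p$, we have $2nh_k\le h_{k-p}/n^2$. Thus each retained cell of level $k$ descends from one of at most $2^dn$ cells of level $k-p$. For $k<p$, there are at most $4^d2^{pd}$ cells in all. Since $2^{pd}=O(n^{6d/\alpha})$, the lemma follows. ∎

### A.3. Proof of Proposition 3.1

**1.** *An exact formula.* First let $\Delta=0$, and write $\varepsilon=u^{-2}$. Then $\xi$ has the law of
$$\sqrt{1-V\theta^2\varepsilon}\,Z+\frac\theta u\zeta_v,$$
with an independent standard normal $Z$. A crossing occurs exactly when the first summand exceeds $u(1+\gamma)-\theta M/u$. Integrating over $Z$, we find that the crossing probability is
$$\frac{\varphi(u(1+\gamma))}u\,\Pi(z),\qquad\Pi(z)=\mathbb EF(M;z),$$
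where
$$F(m;z)=\frac1{\sqrt{1-V\theta^2\varepsilon}}\int_0^\infty\exp\Big\{-\frac{V\theta^2(1+\gamma)^2+2(1+\gamma)(y-\theta m)+\varepsilon(y-\theta m)^2}{2(1-V\theta^2\varepsilon)}\Big\}dy .$$

Let $F_n$ be the same expression with the integral taken over $[0,n]$. Below, $\|z\|<n^{-C}$ with $C$ sufficiently large. For real $z$ with $\theta,\varepsilon\ge0$, the integrand is at most $e^{2\theta|m|-y/2}$. Hence
$$F\le Ce^{2\theta|m|},\qquad|\partial_mF|\le C\theta e^{2\theta|m|},\qquad0\le F-F_n\le Ce^{2\theta|m|-n/2}.\tag{12}$$
For complex $z$, $|m|\le n$ and $0\le y\le n$, the exponent differs from $\theta_0m-V\theta_0^2/2-y$ by at most $1$. So $F_n$ is holomorphic in $z$, and
$$|F_n(m;z)|\le Ce^{\theta_0m-V\theta_0^2/2}.\tag{13}$$

**2.** *Definition of $G$.* Put $q=n^{C_1}$. For a set $S'$ of at most $q$ representatives, let $\Sigma$ be the restriction of $R_0$ to $S'$. It is positive definite by Lemma A.1(c). For $\mathbf y\in\mathbb R^{S'}$, put $\mathbf x=\Sigma^{-1/2}(\mathbf y+f_0|_{S'})$.

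Let $\mathcal A_{S'}$ be the set of $\mathbf y$ such that the search inspects exactly $S'$, $|\max\mathbf y|\le n$ and $|\mathbf x|^2\le n^2q$. These sets are bounded and do not depend on $z$. The events $\{Y|_{S'}\in\mathcal A_{S'}\}$ are pairwise disjoint.

Let $p_{z,S'}$ be the density of $Y|_{S'}$, continued analytically in $(v,f)$. Define
$$G(z)=\sum_{S'}\int_{\mathcal A_{S'}}F_n(\max\mathbf y;z)\,p_{z,S'}(\mathbf y)\,d\mathbf y .$$
The construction is Borel in the vertices of $Q$.

**3.** *The bound for complex $z$.* Put $E=-\Sigma^{-1/2}v|_{S'}\Sigma^{-1/2}$ and $\mathbf b=\Sigma^{-1/2}f|_{S'}$. Apply Lemma A.1(c) to the real and imaginary parts. This gives $\|E\|_{\rm op}+|\mathbf b|\le C\|z\|$, uniformly in $S'$. We have
$$\frac{p_{z,S'}(\mathbf y)}{p_{0,S'}(\mathbf y)}=\det(I+E)^{-1/2}\exp\Big(\tfrac12\mathbf x^\top\mathbf x-\tfrac12(\mathbf x+\mathbf b)^\top(I+E)^{-1}(\mathbf x+\mathbf b)\Big).$$
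On $\mathcal A_{S'}$, this ratio is holomorphic in $z$, and its modulus is at most $\exp(O(n^2q\|z\|))\le2$.

So $G$ is holomorphic. By (13), disjointness and $f_0\ge0$,
$$|G(z)|\le C\,\mathbb E\max_Qe^{\theta_0\zeta_0-V\theta_0^2/2}\le C(1+\theta_0)^{2d/\alpha}\le n^C .$$
For the middle inequality, cover $Q$ by cubes of side $(1+\theta_0)^{-2/\alpha}$ and change the measure on each cube.

**4.** *The error for real $z$.* Let $\theta,\varepsilon\ge0$. For fixed $S'$, the vector $\mathbf x$ is Gaussian, with covariance at most $2I$ and mean of norm at most $1$. Thus
$$\mathbb P\{|\mathbf x|^2>n^2q\}\le C^qe^{-n^2q/8}.$$
There are at most $e^{Cnq}$ sets $S'$. So, with probability at least $1-2e^{-n}$, the conclusions of Lemma A.2 hold and $Y|_S\in\mathcal A_S$.

By (11) and Borell's inequality, $\mathbb E\exp(4\theta\max_Q|Y|)\le\exp(Cn^{2/3})$. Now (12) and the Cauchy–Schwarz inequality give
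$$|\Pi(z)-G(z)|\le e^{Cn^{2/3}}\big(e^{-n/2}+n^2h_n\big)\le e^{-cn}.\tag{14}$$

**5.** *Last step.* Let $\Delta\ge0$ be as in (a). By Slepian's inequality, the crossing probability lies between those of the two exact models in which $(v,f)$ is replaced by
$$(v-\Delta|x-x'|^\alpha,\ f+\Delta)\qquad\text{and}\qquad(v+\Delta|x-x'|^\alpha,\ f-\Delta).$$
Their parameters differ from $z$ by $O(\Delta)$ and lie in the ball of radius $n^{-C}/2$. So (14) and Cauchy's estimate for $G$ prove (a).

For $z=(0,0,\vartheta,0,0)$, we have $F(m;z)=e^{\theta m-V\theta^2/2}$. The field $\zeta_0-\zeta_0(0)$ has the law of $\sqrt2B$. Hence (14) and the change of measure prove (b). ∎

## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry.* Springer.

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields.* Wiley.

Bai, L., Dębicki, K., Hashorva, E. and Ji, L. (2017). Extremes of threshold-dependent Gaussian processes. arXiv:1701.05387.

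Calvin, J. M., Hefter, M. and Herzwurm, A. (2017). Adaptive approximation of the minimum of Brownian motion. *J. Complexity* **39**, 17–37.

Campanato, S. (1964). Proprietà di una famiglia di spazi funzionali. *Ann. Scuola Norm. Sup. Pisa* **18**, 137–160.

Dębicki, K., Hashorva, E. and Liu, P. (2016). Extremes of Gaussian random fields with regularly varying dependence structure. arXiv:1605.08946.

Delorme, M. and Wiese, K. J. (2016). Perturbative expansion for the maximum of fractional Brownian motion. arXiv:1603.00651.

Dieker, A. B. and Yakir, B. (2014). On asymptotic constants in the theory of extremes for Gaussian processes. *Bernoulli* **20**, 1600–1619.

Grill, J.-B., Valko, M. and Munos, R. (2018). Optimistic optimization of a Brownian. *NeurIPS*. arXiv:1901.04884.

Hüsler, J. and Piterbarg, V. (1999). Extremes of a certain class of Gaussian processes. *Stochastic Process. Appl.* **83**, 257–271.

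Jennen, C. (1985). Second-order approximations to the density, mean and variance of Brownian first-exit times. *Ann. Probab.* **13**, 126–144.

Konakov, V. and Panov, V. (2014). Convergence rates of maximal deviation distribution for projection estimates of Lévy densities. arXiv:1411.4750.

Konakov, V., Panov, V. and Piterbarg, V. (2020). Extremes of Gaussian non-stationary processes and maximal deviation of projection density estimates. arXiv:2005.11249.

Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* **145**, 51–73.

Piterbarg, V. I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields.* American Mathematical Society.

Piterbarg, V. I. and Prisyazhnyuk, V. P. (1978). Asymptotic behavior of the probability of a large excursion for a nonstationary Gaussian process. *Teor. Veroyatn. Mat. Statist.* **18**, 121–134.

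Talagrand, M. (1988). Small tails for the supremum of a Gaussian process. *Ann. Inst. H. Poincaré Probab. Statist.* **24**, 307–315.
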